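\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\symif}{\mathrel{:\!-}}
\newcommand{\Le}{\mathit{le}}
\newcommand{\Ne}{\mathit{ne}}
\newcommand{\clash}{\mathit{clash}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\cert}{\mathrm{certain}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}

\title{Query Containment and Certain Answers with Semi-interval Comparisons: A Proof by Three Datalog Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider conjunctive queries with arithmetic comparisons (CQACs) over a dense order. Let $Q$ use equations, closed left semi-interval comparisons, and one further comparison. We give a short proof that containment of any CQAC in $Q$ is in NP, and that for any CQAC views $Q$ has a maximally contained rewriting in Datalog with comparisons, which computes its certain answers in polynomial time. Afrati and Damigos stated both results for the case where the further comparison is right semi-interval. We obtain both from one test with three rules, whose correctness rests on a topological sort.

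The same proof handles open left semi-intervals next to one right semi-interval, under a condition on shared constants. It gives their NP theorem for this case. Their rewriting theorem for this case is false as stated unless $\mathrm{P}=\mathrm{NP}$, and we prove it with an added hypothesis on the views.
\end{abstract}

\section{Introduction}

Containment of conjunctive queries is NP-complete~\cite{CM}. With arithmetic comparisons (ACs) it becomes $\Pi^p_2$-complete~\cite{Klug,Meyden}, and computing certain answers from views becomes coNP-hard in the size of the data~\cite{AbD}. In both problems the difficulty is that the unknown values can be ordered in exponentially many ways.

A \emph{left semi-interval} (LSI) comparison is $X\le c$ (closed) or $X<c$ (open), where $c$ is a constant. A \emph{right semi-interval} (RSI) comparison is $X\ge c$ (closed) or $X>c$ (open). An \emph{RSI1 query} uses equations, LSIs and at most one RSI. The main result of Afrati and Damigos~\cite{AD} is that RSI1 queries with closed ACs, and certain ones with open ACs, escape both hardness results. Containment of a CQAC in such a query is in NP, and for CQAC views the query has a maximally contained rewriting (MCR) in Datalog with ACs.

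Their proof analyzes derivations in a calculus of eight implications between ACs, and then shows when the normalization of queries can be avoided. For rewritings it develops a second containment test, proves it by two inductions over containment entailments, and transfers an MCR back from a transformed set of views.

We construct a counterexample database instead. A database that avoids the query must falsify the RSI wherever the rest of the query matches. We record these forced comparisons until nothing changes. If no contradiction appears, we give the variables values that are as large and as distinct as possible. An LSI or an equation then holds only if it was forced, so the query has no match that we have not already blocked. The recording procedure is a Datalog program. Its derivations are the NP certificates, and running it on the unfolded views is the MCR.

\begin{table}[ht]
\centering\small
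\begin{tabular}{|l|l|l|l|}\hline
\textbf{Query (equations allowed)}&\textbf{Other side}&\textbf{Result}&\textbf{Covers in \cite{AD}}\\\hline\hline
closed LSIs, any one AC&any CQAC&NP&Thms.\ 7.1, 8.7, 8.8(1,2)\\\hline
LSIs, one RSI$^*$&CQAC$^*$&NP&Thm.\ 8.8(3,4)\\\hline
closed LSIs, any one AC&any CQAC views&MCR, PTIME&Thms.\ 12.1, 15.1, 15.6(i)\\\hline
LSIs, one RSI$^*$&CQAC views$^*$&MCR, PTIME&corrects Thm.\ 15.6(ii,iii)\\\hline
\end{tabular}
\caption{Results. A star marks a condition from Definition~\ref{def:adm} or Theorem~\ref{thm:mcr}(b).}
\label{tab}
\end{table}

Our contributions, summarized in Table~\ref{tab}, are the following.
\begin{itemize}
\item We give one self-contained proof of the NP bound (Theorem~\ref{thm:np}) and of the Datalog MCR (Theorem~\ref{thm:mcr}). When the LSIs are closed, the RSI may be replaced by any AC, and no condition on constants is needed.
\item We show that two statements of~\cite{AD} about open LSIs cannot hold as written. These are Theorem~15.6(ii,iii), unless $\mathrm{P}=\mathrm{NP}$, and the preliminary Theorem~6.8(3,4), unless $\mathrm{NP}=\mathrm{coNP}$. For these cases we prove only the starred rows of the table.
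\end{itemize}
We do not revisit the $\Pi^p_2$-hardness or homomorphism-property results of~\cite{AD}.

Sections~\ref{sec:rel} and~\ref{sec:pre} contain related work and definitions. Section~\ref{sec:ac} proves the one fact about orders that we need. Section~\ref{sec:test} gives the containment test and the NP bound, and Section~\ref{sec:mcr} builds the MCR. Section~\ref{sec:hard} contains the negative results, on which nothing else depends.

\section{Related work}\label{sec:rel}

\textit{CQAC containment:} Klug~\cite{Klug} introduced the test by canonical databases and identified semi-interval cases where one containment mapping suffices. RSI1 queries were studied by Afrati, Li and Mitra~\cite{ALM}, who reduced containment to Datalog when the other query has only semi-interval ACs. The restrictions were relaxed in~\cite{Afrati,AD20,AD}. The step of adding the negation of one AC to the premises, polynomially many times, is taken from~\cite[Thms.\ 6.7, 7.1]{AD}. What we replace is the argument that this step suffices. Sternbach and Cohen~\cite{SC} reduce the number of canonical databases needed for general queries with order comparisons.

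\medskip\noindent
\textit{Certain answers and MCRs:} For queries with one disequation, Fagin et al.~\cite{FKMP} compute certain answers by chasing with the negated query, and Arenas, Barcel\'o and Reutter~\cite{ABR} express this computation in Datalog. Our test is an analogue of theirs for ordered domains. Inverse rules, and the removal of their function symbols, are due to Duschka and Genesereth~\cite{DG}.

\medskip\noindent
\textit{Reasoning with order constraints:} Solving ACs by collapsing cycles and sorting topologically is standard~\cite{vB,AD20}, and Horn rules for $\le$ and $\ne$ are used in~\cite{NB}. Lemma~\ref{lem:sort} can be read as an independence property in the sense of~\cite{CJK}. Preferring large values is the idea behind max-closed constraints~\cite{JC}. Hernich, Lemos and Wolter~\cite{HLW} relate query answering over ordered datatypes to constraint satisfaction.

\section{Preliminaries}\label{sec:pre}

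Constants come from a dense linear order without endpoints, such as $\mathbb{Q}$. Databases are finite. A \emph{term} is a variable or a constant. An AC is $s\le t$, $s<t$, $s=t$ or $s\ne t$ for terms $s,t$; we read $\ge$ and $>$ from right to left. The negation $\neg e$ of an AC $e$ is again an AC.

A CQAC $Q=Q_0+\beta$ has a tuple $\bar s$ of terms as its head, a set $Q_0$ of relational subgoals that contains all its variables, and a set $\beta$ of ACs. A \emph{valuation} maps variables to constants and fixes constants. The answer $Q(D)$ consists of the tuples $g(\bar s)$ for the valuations $g$ that satisfy $\beta$ and have $g(Q_0)\subseteq D$. We write $Q_2\sqsubseteq Q_1$ if $Q_2(D)\subseteq Q_1(D)$ for every $D$.

Let $Q_2=Q_{20}+\beta_2$ have head $\bar t$. A \emph{counterexample} is a valuation $h$ that satisfies $\beta_2$ and has $h(\bar t)\notin Q_1(h(Q_{20}))$. Since CQACs are monotone, $Q_2\sqsubseteq Q_1$ if and only if there is no counterexample.

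\begin{definition}\label{def:adm}
Let $Q_1=Q_{10}+\alpha+e$, where $\alpha$ consists of equations and LSIs and $e$ is one AC. The \emph{open constants} of $Q_1$ are the constants of the open LSIs in $\alpha$. We call $Q_1$ \emph{admissible} if either
\begin{enumerate}
\item[(A)] it has no open constants, or
\item[(B)] $e$ is an RSI, and is not $Y>c$ for an open constant $c$.
\end{enumerate}
A CQAC is \emph{compatible} with $Q_1$ if it has no AC $X\le c$ or $X=c$ with $X$ a variable and $c$ an open constant of $Q_1$.
\end{definition}

If $Q_1$ has only equations and LSIs, we take for $e$ a true AC $d\ge d$ and count it as a closed RSI. In case (A) every CQAC is compatible. For open LSIs, Theorem~8.8 of~\cite{AD} assumes that the RSI shares no constant with an LSI, and that no constant of an open semi-interval of $Q_1$ occurs in a closed semi-interval of $Q_2$. The first assumption gives (B). The second gives compatibility, because sets of ACs are logically closed in~\cite{AD}, so that $X=c$ brings $X\le c$ with it.

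Let $\V$ be a finite set of CQAC views. A view instance $\I$ is \emph{consistent} if $\I\subseteq\V(D)$ for some $D$. In that case
\[
\cert(Q,\I)=\bigcap\{Q(D):\I\subseteq\V(D)\}.
\]
A query $R$ over the views is a \emph{contained rewriting} of $Q$ if $R(\I)\subseteq\cert(Q,\I)$ for every consistent $\I$. It is an \emph{MCR} if, moreover, it contains every contained rewriting on these instances. Thus a query that computes exactly the certain answers is an MCR. Inconsistent instances are discussed after Theorem~\ref{thm:mcr}.

\section{Reasoning with Arithmetic Comparisons}\label{sec:ac}

\begin{lemma}\label{lem:sort}
Let $\preceq$ be a preorder on a finite set $T$ of terms that agrees with $\le$ on the constants in $T$. There is a valuation $h$ such that, for all $s,t\in T$ and all constants $c\in T$:
\begin{enumerate}
\item[(a)] if $s\preceq t$, then $h(s)\le h(t)$;
\item[(b)] if $h(s)=h(t)$, then $s\preceq t$ and $t\preceq s$;
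\item[(c)] if $h(s)\le c$, then $s\preceq c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $s$ and $t$ whenever $s\preceq t\preceq s$. This gives a partial order and merges no two constants. Let $b(s)$ be the least constant $c\in T$ with $s\preceq c$, or $+\infty$ if there is none. List the elements by increasing $b$, breaking ties by a fixed linear extension of $\preceq$. Since $s\preceq t$ implies $b(s)\le b(t)$, the list is itself a linear extension of $\preceq$.

The constants appear in their true order, so by density we can assign strictly increasing values $h$ along the list with $h(c)=c$. This gives (a) and (b). If $h(s)\le c$, then $s$ is listed no later than $c$. Hence $b(s)\le b(c)=c$, and $s\preceq b(s)\preceq c$.
\end{proof}

\section{A Containment Test. Query Containment Is in NP}\label{sec:test}

Let $Q_1=Q_{10}+\alpha+e$ be admissible, with head $\bar s$. By adding equations to $\alpha$, we may assume that the argument positions of $Q_{10}$ hold pairwise distinct variables. Let $\alpha^*$ be $\alpha$ with each open LSI $X<c$ replaced by $X\le U$ and $U<c$, where $U$ is a fresh variable.

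We encode ACs by two new predicates:
\[
\begin{aligned}
[s\le t]&=\{\Le(s,t)\}, &\qquad [s<t]&=\{\Le(s,t),\ \Ne(s,t)\},\\
[s\ne t]&=\{\Ne(s,t)\}, & [s=t]&=\{\Le(s,t),\ \Le(t,s)\}.
\end{aligned}
\]
A set of ACs is encoded by the union of the encodings of its members.

Let $Q_2=Q_{20}+\beta_2$ have head $\bar t$. Let $K$ be any finite set of constants that includes those of both queries, and let $T$ consist of $K$ and the variables of $Q_2$. We treat the terms in $T$ as data values. The \emph{initial facts} are
\[
Q_{20},\qquad [\beta_2],\qquad \Le(s,s)\ \text{ for } s\in T,\qquad [c<c']\ \text{ for } c<c' \text{ in } K.
\]
The test applies three rules to these facts:
\begin{align}
\Le(X,Z)&\symif \Le(X,Y),\ \Le(Y,Z). \label{r:trans}\\
[\neg e]&\symif Q_{10},\ [\bar s=\bar t\,],\ [\alpha^*]. \label{r:query}\\
\clash&\symif \Le(X,Y),\ \Le(Y,X),\ \Ne(X,Y). \label{r:clash}
\end{align}
Here $\bar s=\bar t$ stands for the componentwise equations, and rule~\eqref{r:query} derives all atoms of $[\neg e]$.

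\begin{example}
We take the running example of~\cite{AD}:
\begin{align*}
Q_1()&\symif r(X,Y),\ r(Y,Z),\ X\ge5,\ Z\le8.\\
Q_2()&\symif r(A,B),\ r(B,C),\ r(C,D),\ r(D,E),\ A\ge6,\ E\le7.
\end{align*}
Here $e$ is $X\ge 5$. Since $\Le(E,8)$ is derived, rule~\eqref{r:query} fires on the path $C,D,E$ and gives $[C<5]$. Then $\Le(C,8)$ is derived, so the rule fires on $A,B,C$ and gives $[A<5]$. From $A\ge6$ we also get $\Le(5,A)$, and $\clash$ follows.
\end{example}

\begin{theorem}\label{thm:test}
Let $Q_1$ be admissible. If $\clash$ is derived, then $Q_2\sqsubseteq Q_1$. The converse holds whenever $Q_2$ is compatible with $Q_1$.
\end{theorem}

\begin{proof}
Call $\Le(s,t)$ \emph{true under} $h$ if $h(s)\le h(t)$, and $\Ne(s,t)$ true under $h$ if $h(s)\ne h(t)$.

\smallskip\noindent\emph{Soundness.}
Suppose $h$ is a counterexample. The initial $\Le$ and $\Ne$ facts are true under $h$, and rule~\eqref{r:trans} preserves truth. Suppose rule~\eqref{r:query} fires on true facts, via a mapping $\mu$ of its variables to $T$. Then $h\circ\mu$ maps $Q_{10}$ into $h(Q_{20})$, maps $\bar s$ to $h(\bar t)$, and satisfies $\alpha$. As $h$ is a counterexample, $h\circ\mu$ must violate $e$, so the new facts are true too. Rule~\eqref{r:clash} cannot fire on true facts. Hence $\clash$ is not derived.

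\smallskip\noindent\emph{Completeness.}
Suppose that the set $M$ of all initial and derived facts does not contain $\clash$. Write $s\preceq t$ for $\Le(s,t)\in M$. This is a preorder on $T$. It agrees with $\le$ on $K$, because for $c<c'$ we have $[c<c']\subseteq M$, so $c'\preceq c$ would give $\clash$. Take $h$ from Lemma~\ref{lem:sort}. The $\Le$ facts of $M$ are true under $h$ by (a). The $\Ne$ facts are true by (b), since rule~\eqref{r:clash} does not fire. In particular, $h$ satisfies $\beta_2$.

We show that $h$ is a counterexample. Otherwise, some valuation $g$ satisfies $\alpha$ and $e$, with $g(Q_{10})\subseteq h(Q_{20})$ and $g(\bar s)=h(\bar t)$. For each subgoal of $Q_{10}$, choose a subgoal of $Q_{20}$ whose image under $h$ is the image of the former under $g$. The positions of $Q_{10}$ hold distinct variables, so these choices define a mapping $\mu$ with $\mu(Q_{10})\subseteq Q_{20}$ and $g=h\circ\mu$. We check that $\mu$ extends to a firing of rule~\eqref{r:query}.
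\begin{itemize}
\item The facts required by $\bar s=\bar t$ and by the equations of $\alpha$ are in $M$ by (b).
\item The facts required by the closed LSIs are in $M$ by (c).
\item Let $X<c$ be an open LSI of $\alpha$. By (c), a chain of $\Le$ facts, each initial or produced by rule~\eqref{r:query}, leads from $\mu(X)$ to $c$. As $\mu(X)$ is not $c$, a shortest such chain ends in $\Le(u,c)$ for a term $u$ other than $c$. If $u$ is a constant, then $u<c$, and $\Ne(u,c)$ is an initial fact. If $u$ is a variable, then $\Le(u,c)$ comes from an AC of $\beta_2$ or from an instance of $\neg e$. Compatibility and (B) exclude $u\le c$ and $u=c$, so this AC is $u<c$. In both cases $\Le(\mu(X),u)$, $\Le(u,c)$ and $\Ne(u,c)$ are in $M$, and we map the fresh variable $U$ to $u$.
\end{itemize}
So $[\neg\mu(e)]\subseteq M$. These facts are true under $h$, which contradicts the assumption that $g=h\circ\mu$ satisfies $e$.
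\end{proof}

\begin{theorem}\label{thm:np}
The following problem is in NP: given an admissible query $Q_1$ and a CQAC $Q_2$ compatible with it, decide whether $Q_2\sqsubseteq Q_1$. In case \textup{(A)}, $Q_2$ may be any CQAC.
\end{theorem}

\begin{proof}
Let $K$ be the set of constants of the two queries. There are only $2|T|^2$ possible $\Le$ and $\Ne$ facts. So if $\clash$ is derivable, it is derivable by at most $2|T|^2+1$ rule firings. Guess these firings and check them.
\end{proof}

\section{Finding an MCR and Computing Certain Answers}\label{sec:mcr}

We write each view as $v(\bar X)\symif V_0,\beta_v$ with distinct variables in the head. Repeated head variables and head constants are expressed by equations among $\bar X$ and constants. Let $\sigma_v$ replace each nondistinguished variable $Y$ of $v$ by $f_{v,Y}(\bar X)$, where $f_{v,Y}$ is a new function symbol.

The \emph{expansion} $\I^{exp}$ of a view instance is the union, over the facts $v(\bar a)\in\I$, of $\sigma_v(V_0)$ and $\sigma_v(\beta_v)$ with $\bar a$ substituted for $\bar X$. We regard each term $f_{v,Y}(\bar a)$ as a variable. For a tuple $\bar t$ of constants, let $Q_{\I,\bar t}$ be the CQAC with head $\bar t$ and body $\I^{exp}$. This body is satisfied in $D$ exactly when $\I\subseteq\V(D)$. Therefore, for consistent $\I$,
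\begin{equation}\label{eq:cert}
\bar t\in\cert(Q,\I)\quad\Longleftrightarrow\quad Q_{\I,\bar t}\sqsubseteq Q.
\end{equation}

\begin{theorem}\label{thm:mcr}
Given an admissible query $Q$ and CQAC views $\V$, we can construct a contained rewriting $R$ in Datalog with ACs such that $R(\I)=\cert(Q,\I)$ for every consistent $\I$ whose expansion is compatible with $Q$.

In particular, $R$ is an MCR, and it computes the certain answers on every consistent $\I$ in time polynomial in the size of $\I$, if either
\begin{enumerate}
\item[(a)] $Q$ has no open constants, or
\item[(b)] no view has an AC $Y\le s$ or $Y=s$ in which $Y$ is nondistinguished and $s$ is a distinguished variable or an open constant of $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k$ be the arity of $Q$, and let $K$ be the set of constants in $\I$, $\V$ and $Q$. The program runs the test of Section~\ref{sec:test} on $Q_1=Q$ and $Q_2=Q_{\I,\bar t}$, for all $\bar t\in K^k$ at once.

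\smallskip\noindent\emph{The program.}
We compute $K$ by a fact $\dom(c)$ for each constant of $Q$ and $\V$, and by the rules $\dom(X_i)\symif v(\bar X)$ for each view and each $X_i$ in $\bar X$. The initial facts are produced by
\begin{align*}
\sigma_v(V_0),\ [\sigma_v(\beta_v)]&\symif v(\bar X) &&\text{for each view } v,\\
\Le(\sigma_v(Y),\sigma_v(Y))&\symif v(\bar X) &&\text{for each nondistinguished $Y$ of $v$},\\
\Le(X,X)&\symif \dom(X),\\
[X<X']&\symif \dom(X),\ \dom(X'),\ X<X'.
\end{align*}
Add rules \eqref{r:trans}--\eqref{r:clash}, with fresh variables $\bar Z=(Z_1,\dots,Z_k)$ in place of $\bar t$. Give every $\Le$, $\Ne$ and $\clash$ atom the extra arguments $\bar Z$, and add the subgoals $\dom(Z_1),\dots,\dom(Z_k)$ to every rule with such an atom. The query predicate is $\clash(\bar Z)$. For each $\bar t\in K^k$, the facts with $\bar Z=\bar t$ are exactly those of the test for $Q_{\I,\bar t}\sqsubseteq Q$.

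\smallskip\noindent\emph{Removing the function symbols.}
We proceed as in~\cite{DG}. Function symbols are applied only to constants from $\I$. So every argument of a derived fact has one of finitely many \emph{shapes}: a constant, or $f(\bar a)$ for a function symbol $f$. Make one copy of each rule for each assignment of shapes to its variables, giving the shape ``constant'' to the variables of view and $\dom$ subgoals. In each copy, replace a variable of shape $f$ by $f$ applied to fresh variables. Then record the shapes of the arguments in the name of each derived predicate, and erase the function symbols. The result $R$ is a finite Datalog program with ACs that has the same derivations, up to this renaming.

\smallskip\noindent\emph{Correctness.}
Let $\I$ be consistent. By Theorem~\ref{thm:test} and~\eqref{eq:cert}, we have $R(\I)\subseteq\cert(Q,\I)\cap K^k$, with equality when $\I^{exp}$ is compatible with $Q$. No certain answer contains a constant $a\notin K$. Indeed, take $D$ with $\I\subseteq\V(D)$, and replace $a$ in $D$ by a new value in the same position relative to $K$ and the other values of $D$. The new database $D'$ still has $\I\subseteq\V(D')$, and $a$ does not occur in $Q(D')$.

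Under (a) or (b), every expansion is compatible with $Q$. Finally, a fixed Datalog program with ACs is evaluated in polynomial time.
\end{proof}

On an inconsistent $\I$, the query $Q_{\I,\bar t}$ is empty, so under (a) or (b) the program returns all of $K^k$. Hence, even on such instances, $R$ contains every rewriting that returns only constants from $\I$, $\V$ and $Q$.

The query may also have a set $\gamma$ of arbitrary ACs on its head variables, as in~\cite[Sect.\ 9, App.\ D]{AD}. For certain answers on consistent instances, filter the output of $R$ by $\gamma$. For containment, observe that $Q_1+\gamma$ is the intersection of $Q_1$ with the queries $Q_{10}+e'$ for $e'\in\gamma$, each of which satisfies (A).

\section{Hardness Results for Open LSIs}\label{sec:hard}

For open LSIs, Theorem~6.8(3,4) of~\cite{AD} claims membership in NP for containing queries without joins, under a condition that concerns only the disequations of $Q_2$. Theorem~15.6(ii,iii) claims a Datalog MCR and polynomial-time certain answers when the constants of the query are distinct and occur in no closed semi-interval of a view. We show that neither hypothesis is enough.

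We use the NP-completeness of 3SAT and of \emph{monotone} 3SAT, in which each clause has only positive or only negative literals~\cite{GJ}. Below, $\theta$ is either $\ge$ or $>$.

\begin{proposition}\label{prop:cont}
Containment in the fixed query
\[
Q_1(Z_1,Z_2,Z_3)\symif a(Z_1,Z_2,Z_3,X_1,X_2,X_3,Y),\ X_1<5,\ X_2<5,\ X_3<5,\ Y\mathrel{\theta}-1
\]
is coNP-hard, even for queries $Q_2$ whose ACs, after normalization, imply no disequation between variables.
\end{proposition}

\begin{proof}
Given a monotone 3CNF formula, let $Q_2$ have head $(H,H,H)$ and the subgoals
\[
\begin{array}{ll}
a(H,H,H,H,H,H,0),&\\
a(H,H,H,P,P',P'',0)&\text{for each clause } P\vee P'\vee P'',\\
a(P,P',P'',0,0,0,0)&\text{for each clause } \neg P\vee\neg P'\vee\neg P''.
\end{array}
\]
Its ACs say that every variable is at most $5$. Setting all variables to $0$ shows that no disequation between them is implied. A solution $h$ of the ACs is a counterexample exactly when $h(H)=5$, each positive clause has a variable of value $5$, and each negative clause has a variable of another value. Reading $5$ as true, a counterexample exists if and only if the formula is satisfiable.
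\end{proof}

\begin{proposition}\label{prop:views}
There are fixed CQAC views without constants for which it is coNP-hard to decide, given a consistent view instance, whether the following query is certainly true:
\begin{align*}
Q()\symif{}& r(L_1,L_2,L_3,L_4),\ g(L_1,X_1),\ g(L_2,X_2),\ g(L_3,X_3),\ g(L_4,Y),\\
& X_1<1,\ X_2<2,\ X_3<3,\ Y\mathrel{\theta}0.
\end{align*}
Unless $\mathrm{P}=\mathrm{NP}$, $Q$ has no MCR in Datalog with ACs using these views.
\end{proposition}

\begin{proof}
Take views $v_r$ and $v_g$ that copy $r$ and $g$, and the view
\[
v(P,N,Z)\symif g(P,X),\ g(N,X'),\ b(Z),\ X\le Z,\ X'\le Z,\ X\ne X'.
\]
Given a 3CNF formula, name its literals and two further objects $\mathit{lo}$ and $\mathit{hi}$ by distinct constants. The instance $\I$ consists of $v_g(\mathit{lo},-1)$, $v_g(\mathit{hi},3)$ and
\[
\begin{array}{ll}
v(p,\neg p,3)&\text{for each variable } p,\\
v_r(\mathit{lo},\mathit{lo},\ell,\ell)&\text{for each literal } \ell,\\
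v_r(\ell_1,\ell_2,\ell_3,\mathit{hi})&\text{for each clause } \ell_1\vee\ell_2\vee\ell_3.
\end{array}
\]
Any truth assignment gives a database $D$ with $\I\subseteq\V(D)$: copy the $v_r$ and $v_g$ facts, and add $b(3)$, $g(\ell,3)$ for each true literal, and $g(\ell,-1)$ for each false one. So $\I$ is consistent. If the assignment satisfies the formula, then $Q$ is false on $D$.

Conversely, let $\I\subseteq\V(D)$ with $Q$ false on $D$. Each fact $v(p,\neg p,3)$ provides distinct values $x_p,x_{\neg p}\le3$ with $g(p,x_p)$ and $g(\neg p,x_{\neg p})$ in $D$. Call a literal $\ell$ \emph{chosen} if $x_\ell=3$. No two opposite literals are chosen. If $\ell$ is not chosen, then $x_\ell\le0$, since otherwise $Q$ holds via $r(\mathit{lo},\mathit{lo},\ell,\ell)$. So a clause with no chosen literal would make $Q$ true. Hence the chosen literals extend to a satisfying assignment.

For the last claim, if $Q$ is certainly true on $\I$, then the Boolean query with body $\I$ is a contained rewriting that is true on $\I$. An MCR therefore computes the certain answers (compare~\cite[Thm.\ 10.5]{AD}), and an MCR in Datalog with ACs would do so in polynomial time.
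\end{proof}

In this reduction the open constant $3$ enters through the view instance and turns $X\le Z$ into a closed LSI. Condition (b) of Theorem~\ref{thm:mcr} rules this out. Under the original hypotheses of~\cite[Thm.\ 15.6(ii,iii)]{AD}, our program still computes the certain answers on every consistent instance that contains no open constant of the query, because the expansion of such an instance is compatible.

\section{Conclusions}

For queries with equations, closed LSIs and one further comparison, three Datalog rules decide containment, and the NP bound and the MCR both follow from them. The only fact about the order that the proof needs is that one valuation can falsify all unforced equations and closed LSIs at once. With one RSI, open LSIs are covered as long as no closed upper bound at one of their constants can arise. Section~\ref{sec:hard} shows that this condition cannot simply be dropped, whether the bound comes from the contained query or from the view instance.

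\end{document}
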